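# A Short Proof of the Problem-Dependent Regret Bound for Risk-Sensitive UCB-Advantage

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the regret of risk-sensitive reinforcement learning (RL) with the exponential utility. Hu and Leung (2023) bound the regret of a variant of UCB-ADVANTAGE by the smaller of $\tilde O((e^{|\beta|H}-1)\sqrt{HSAT}/|\beta|)$ and a problem-dependent term. Here $H$ is the horizon, $S$ and $A$ count states and actions, $T$ counts timesteps, and $\beta$ is the risk parameter. We give a short, self-contained proof of their theorem, for the same algorithm and for both signs of $\beta$ at once. The triangle inequality shows that the squared estimation errors have a sum polylogarithmic in $T$. One telescoping sum, taken with two different weights, then yields both terms of the bound. The only concentration result we import is the Azuma–Hoeffding inequality. The proof also replaces the factor $\max\{SA,H\}$ in the problem-dependent term by $SA$.

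## 1 INTRODUCTION

In risk-sensitive RL with the exponential utility, an agent in an unknown Markov decision process (MDP) evaluates a random total reward $X$ by $\frac1\beta\ln\mathbb E[e^{\beta X}]$ (Howard and Matheson, 1972). The agent seeks risk when $\beta>0$ and avoids it when $\beta<0$. Regret bounds for this criterion were first obtained by Fei et al. (2020) and then sharpened by Fei et al. (2021).

The main theorem of Hu and Leung (2023, Theorem 1) concerns an adaptation of UCB-ADVANTAGE (Zhang et al., 2020). It says that, with high probability and for large $T$, the regret is at most the minimum of

$$\tilde O\Big(\frac{e^{|\beta|H}-1}{|\beta|}\sqrt{HSAT}\Big)\quad\text{and}\quad\tilde O\Big(\frac1{|\beta|}\max_{h\in[H]}\{\Lambda_{h-1}c^*_{v,h+1}\}\sqrt{\max\{SA,H\}HT}\Big).\tag{1}$$

The statistics $\Lambda_h$ and $c^*_{v,h+1}$ are defined in Section 2, and $\tilde O$ hides polylogarithmic factors in all parameters, including $\beta$.

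The original proof follows the difference between the optimistic value and the value of the executed policy. This produces four families of error terms, each with its own probabilistic estimate. The proof uses a multinomial deviation inequality and draws on Lemmas 5, 10, 12, 13, 15 and 18 of Zhang et al. (2020). The first bound in (1) needs a second recursion, and the case $\beta<0$ needs a further argument, which is given as a sketch.

We instead compare the estimates only with the optimal values. The value of the executed policy appears in one lemma, which does not involve the algorithm. Our contributions are as follows.

1. We bound the estimation errors in $\ell^2$ (Lemma 3). This single estimate gives the accuracy of the reference values and pays for the nonlinearity of the utility.
2. We derive both bounds in (1), for both signs of $\beta$, from one recursion. It holds pathwise on the event already needed for optimism.
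3. We show that the maximum in (1) equals $\Lambda_{H-1}$. It therefore suffices to bound standard deviations by ranges, and no empirical variance is ever compared with a true variance.

### 1.1 Related Works

The algorithm and the bounds (1) are due to Hu and Leung (2023), and we know of no other proof of their theorem. The stages, the reference-advantage decomposition and the counting behind Lemma 2 come from Zhang et al. (2020). Lemma 3 is a second-moment counterpart of their Lemma 5, which counts large errors by means of weighted sums. Essakine and Vernade (2026) give sharp bounds for entropic best-policy identification, using a different, model-based algorithm.

Expressing regret through suboptimality gaps is standard in gap-dependent analysis (Simchowitz and Jamieson, 2019; Yang et al., 2021). Fei and Xu (2022) do so for the exponential utility, and our first weighting is a deterministic upper bound on their cascaded gaps. Yang et al. (2021), Zheng et al. (2025) and Zhang et al. (2026) bound each gap by the error of the $Q$-estimate. We also retain the error of the $V$-estimate and let it cancel across timesteps, as Jin et al. (2018) do. The decomposition in Appendix C is close to that of Zheng et al. (2025), but needs no surrogate reference function. The supermartingale in Appendix A is of a known type (Wintenberger, 2017; Howard et al., 2021).

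## 2 PRELIMINARIES

### 2.1 Episodic MDP

The MDP has $S$ states, $A$ actions, horizon $H$, transition kernels $P_h$ and deterministic rewards $r_h(s,a)\in[0,1]$. There are $K$ episodes, each starting from a fixed state $s_1$, and $T=KH$. In episode $k$ the agent follows a deterministic policy $\pi^k$ and visits the pairs $(s_h^k,a_h^k)$. We write $[P_hf](s,a)=\sum_{s'}P_h(s'|s,a)f(s')$.

### 2.2 Risk-sensitive Reinforcement Learning

Fix $\beta\neq0$ and put

$$u(v):=\operatorname{sgn}(\beta)e^{\beta v},\qquad M:=\max\{1,e^{\beta H}\},\qquad q:=1+1/H.$$

For either sign of $\beta$, the function $u$ is increasing and maps $[0,H]$ onto an interval of length $|e^{\beta H}-1|\le M$. The values of a policy are determined by $V^\pi_{H+1}=0$ and the exponential Bellman equation

$$u(Q_h^\pi(s,a))=e^{\beta r_h(s,a)}[P_hu(V_{h+1}^\pi)](s,a),\qquad V_h^\pi(s)=Q_h^\pi(s,\pi_h(s)).\tag{2}$$

They lie in $[0,H-h+1]$. An optimal policy has values $Q_h^*$ and $V_h^*=\max_aQ_h^*(\cdot,a)$, and

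$$\operatorname{Regret}(T):=\sum_{k=1}^K(V_1^*-V_1^{\pi^k})(s_1).$$

The statistics in (1) are

$$\lambda_{h+1}:=\max_{\pi,s,a,s':\,P_h(s'|s,a)>0}\frac{e^{\beta V_{h+1}^\pi(s')}}{[P_he^{\beta V^\pi_{h+1}}](s,a)},\qquad\Lambda_0:=1,\qquad\Lambda_h:=\lambda_{h+1}\Lambda_{h-1},$$

and, for $h<H$,

$$c^*_{v,h+1}:=\max_{s,a}\frac{\big(\operatorname{Var}_{s'\sim P_h(\cdot|s,a)}e^{\beta V^*_{h+1}(s')}\big)^{1/2}}{[P_he^{\beta V^*_{h+1}}](s,a)}.$$

As in Hu and Leung (2023, Section 2.2 and Appendix F.5), $c^*_{v,H+1}:=1$. Without this convention, (1) would vanish on every deterministic MDP. Since $\lambda_{h+1}\ge1$ and $\lambda_{H+1}=1$, we have $\Lambda_h\le\Lambda_{H-1}$ for all $h\le H$.

Let $p\in(0,1)$ be the failure probability and $\iota$ the confidence parameter of the algorithm. Throughout we assume

$$T\ge80SA,\qquad\iota\ge\ln(T^4/p).\tag{3}$$

The second condition corresponds to the rescaling $p\leftarrow p/\operatorname{poly}(e^{2\beta H},T)$ in the original proof. The letter $C$ denotes an absolute constant. The letter $D$ denotes a quantity bounded by a fixed polynomial in $S,A,e^H,e^{|\beta|H},1/|\beta|$ and $\iota$. Both may change from line to line, and neither depends on the rewards or the kernels.

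## 3 THE UCB-ADVANTAGE ALGORITHM FOR RISK-SENSITIVE RL

The algorithm maintains $Q_h$, $V_h=\max_aQ_h(\cdot,a)$ and a reference value $V_h^{\rm ref}$. Write

$$U_h:=u(V_h),\qquad R_h:=u(V_h^{\rm ref}),\qquad U_h^*:=u(V_h^*).$$

A superscript $k$ denotes the value at the start of episode $k$.

The visits to each triple $(h,s,a)$ are divided into stages of lengths $d_1=1$ and $d_j=\lfloor q^j\rfloor$ for $j\ge2$. At the end of a stage there are two *windows* of episodes. The global window consists of all $n$ visits so far, and the stage window consists of the $\check n$ visits of that stage.

For a sequence of functions $f=(f^l)$ on states, let $\hat Ef$ and $\hat\sigma(f)$ be the empirical mean and standard deviation of $f^l(s_{h+1}^l)$ over the global window, so that $\hat\sigma(f)^2=\hat Ef^2-(\hat Ef)^2$. Define $\check Ef$ and $\check\sigma(f)$ likewise for the stage window. When the triple is fixed, we drop the subscript $h+1$ and write $Pf$ for the sequence of constants $[P_hf^l](s,a)$.

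The candidate estimates of $PU^*$ are

$$z_1=\check EU+2M\sqrt{\iota/\check n},\qquad z_2=\hat ER+\check E(U-R)+b,$$

where

$$b=2\hat\sigma(R)\sqrt{\frac\iota n}+2\check\sigma(U-R)\sqrt{\frac\iota{\check n}}+5M\Big(\frac\iota n+\frac\iota{\check n}+\Big(\frac\iota n\Big)^{3/4}+\Big(\frac\iota{\check n}\Big)^{3/4}\Big).$$

For $\beta<0$ there are two more, $z_3=\hat ER+2\sqrt{\iota/n}$ and $z_4=u(H-h+1)$. Finally, let $N_0(\gamma):=\lceil c_4M^4H^3SA\iota/\gamma^2\rceil$ for an absolute constant $c_4\ge1$.

> **Algorithm 1** UCB-ADVANTAGE FOR RISK-SENSITIVE RL
>
> **Initialize.** Set $V_{H+1}=V_{H+1}^{\rm ref}=0$.
> - If $\beta>0$, set $Q_h,V_h,V_h^{\rm ref}\leftarrow H$, $\ \alpha=\min\{e^{-H},e^{-\beta H}\}$ and $\alpha'=\sqrt{HSA}$.
> - If $\beta<0$, set $Q_h,V_h,V_h^{\rm ref}\leftarrow H-h+1$, $\ \alpha=\min\{e^{-H},\frac{e^{\beta H}}{4(H+1)}\}$ and $\alpha'=e^{\beta H}\sqrt{HSA}$.
>
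> **At timestep $h$ of each episode, in state $s$:**
> 1. Play $a\in\arg\max_{a'}Q_h(s,a')$ and observe the reward and the next state.
> 2. If this visit ends a stage of $(h,s,a)$, set $Q_h(s,a)\leftarrow\min\{Q_h(s,a),\ r_h(s,a)+u^{-1}(\min_iz_i)\}$ and recompute $V_h(s)$.
> 3. If this is visit number $N_0(\alpha')$ or $N_0(\alpha)$ to $(h,s)$, set $V_h^{\rm ref}(s)\leftarrow V_h(s)$.

These are Algorithms 1 and 2 of Hu and Leung (2023), with their accumulators written as averages. For $\beta<0$, their printed threshold $N_0$ has $e^{4\beta H}$ in place of $M^4=1$. Remark 1 proves the bound for that threshold too.

By construction, $Q_h^k$, $V_h^k$ and $V_h^{{\rm ref},k}$ are nonincreasing in $k$, and $V_h^k\le V_h^{{\rm ref},k}\le H$. Put $N:=N_0(\alpha)\ge N_0(\alpha')$. Let $I_h^k(s)=1$ if $(h,s)$ has been visited fewer than $N$ times before episode $k$. Otherwise let $I_h^k(s)=0$ and call the state *settled*. The reference value of a settled state never changes again, and

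$$\sum_kI_h^k(s_h^k)\le SN.\tag{4}$$

The first lemma fixes the event on which we work. (The proof is in Appendix A.)

**Lemma 1** (Optimism). *With probability at least $1-p/2$, the following hold. For every triple, every completed stage and every $f\in\{U,R,U-R,R-U^*,I\}$,*

$$|\hat E(f-Pf)|\le\min\Big\{M\sqrt{\iota/n},\ \ 2\hat\sigma(f)\sqrt{\iota/n}+4M\iota/n\Big\},\tag{5}$$

*and likewise with $\check E,\check\sigma,\check n$. Moreover, $Q_h^k\ge Q_h^*$ and hence $U_h^*\le U_h^k\le R_h^k$ for all $h,k$.*

Call this event $\mathcal E$. Suppose that episode $k$ makes visit number $m_h^k$ to $(h,s_h^k,a_h^k)$. For $Y=(Y^k)_{k\le K}$, let $(\mathsf A_hY)^k$ be the average of $Y^l$ over the last stage of this triple completed before episode $k$. If $m_h^k=1$, set $(\mathsf A_hY)^k=0$. Define the estimation errors

$$x_h^k:=\big(u(Q_h^k)-u(Q_h^*)\big)(s_h^k,a_h^k),\qquad y_h^k:=(U_h^k-U_h^*)(s_h^k),$$

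with $x_{H+1}=y_{H+1}=0$. Actions are greedy, so

$$x_h^k-y_h^k=u(V_h^*(s_h^k))-u(Q_h^*(s_h^k,a_h^k)).\tag{6}$$

In particular, $0\le y_h^k\le x_h^k\le M$ on $\mathcal E$.

The next two lemmas show that stage averaging hardly increases sums, and deduce that the errors are small in $\ell^2$. (The proofs are in Appendix B.)

**Lemma 2** (Stage averaging). *If $m_h^k\ge2$, the last completed stage satisfies $m_h^k\le5n\le20H\check n$. For every $Y\in[0,B]^K$,*

$$\sum_k(\mathsf A_hY)^k\le q\sum_kY^k+2BHSA\iota.$$

**Lemma 3** (Squared errors and reference values). *On $\mathcal E$, for every $h$,*

$$\sum_k(x_h^k)^2\le CM^4H^3SA\iota^2.$$

*Consequently, every settled state satisfies $(R_h^k-U_h^*)(s)\le\varepsilon:=\min\{|e^{\beta H}-1|,\ C\alpha\sqrt\iota\}$.*

Accurate references make the candidate $z_2$ accurate. Let $\omega_h^k$ be the maximum minus the minimum of $U_{h+1}^*$ on the support of $P_h(\cdot|s_h^k,a_h^k)$. (The proof of the next lemma is in Appendix C.)

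**Lemma 4** (One-step error). *On $\mathcal E$, for all $h,k$,*

$$x_h^k\le e^{\beta r_h(s_h^k,a_h^k)}\big((\mathsf A_hy_{h+1})^k+\eta_h^k\big),\qquad\eta_h^k:=C(\omega_h^k+\varepsilon\sqrt H)\sqrt{\frac\iota{m_h^k}}+\frac D{(m_h^k)^{3/4}}.$$

## 4 REGRET ANALYSIS

Let $\kappa_h:=e^{\beta(h-1)}$ if $\beta>0$, and $\kappa_h:=e^{|\beta|H}$ if $\beta<0$. In both cases $\kappa_he^{\beta r}\le\kappa_{h+1}\le e^{|\beta|H}$ for $r\in[0,1]$ and $h\le H$. We define a scale $\Gamma$, a weighted gap $G_h$ and a weighted error $Y_h^k$ in two ways, one for each bound in (1).

| Weighting | $\Gamma$ | $G_h(s,a)$ | $Y_h^k$ |
|---|---|---|---|
| Absolute | $e^{\lvert\beta\rvert H}-1$ | $\kappa_h\big(u(V_h^*(s))-u(Q_h^*(s,a))\big)$ | $\kappa_hy_h^k$ |
| Relative | $\Lambda_{H-1}$ | $\Lambda_{h-1}\lvert\beta\rvert\big(V_h^*(s)-Q_h^*(s,a)\big)$ | $\Lambda_{h-1}e^{-\beta V_h^*(s_h^k)}y_h^k$ |

Write $G_h^k:=G_h(s_h^k,a_h^k)$. In both rows $0\le G_h\le\Gamma D$ and $Y_{H+1}=0$, and on $\mathcal E$ we have $0\le Y_h^k\le\Gamma D$.

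**Lemma 5** (Regret and gaps). *For both weightings and every policy $\pi$,*

$$|\beta|(V_1^*-V_1^\pi)(s_1)\le\mathbb E_\pi\sum_{h=1}^HG_h(s_h,a_h).$$

*Proof.* Evaluate all $Q$-functions at the action chosen by $\pi$. By (2),

$$\kappa_h\big(u(V_h^*)-u(V_h^\pi)\big)\le G_h+\kappa_{h+1}P_h\big(u(V_{h+1}^*)-u(V_{h+1}^\pi)\big).$$

Iterating over $h$ proves the absolute case, because $\kappa_1u'\ge|\beta|$ on $[0,H]$.

For the relative case, the functions $e^{\beta V_{h+1}^*}$ and $e^{\beta V_{h+1}^\pi}$ are pointwise ordered. Call the larger $f_1$ and the smaller $f_0$. Jensen's inequality for the probability measure with density $f_1/P_hf_1$ with respect to $P_h$ gives

$$|\beta|(Q_h^*-Q_h^\pi)=\ln\frac{P_hf_1}{P_hf_0}\le P_h\Big[\frac{f_1}{P_hf_1}\ln\frac{f_1}{f_0}\Big]\le\lambda_{h+1}|\beta|P_h(V_{h+1}^*-V_{h+1}^\pi).$$

(Hu and Leung obtain this by differentiation, as their Inequality (54).) Add $|\beta|(V_h^*-Q_h^*)$, multiply by $\Lambda_{h-1}$ and iterate. ∎

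We now show that, on $\mathcal E$, both weightings satisfy the recursion

$$Y_h^k+G_h^k\le(\mathsf A_hY_{h+1})^k+\Gamma\xi_h^k,\qquad\xi_h^k:=\frac{C\iota}{\sqrt{m_h^k}}+\frac D{(m_h^k)^{3/4}}+D(x_h^k)^2.\tag{7}$$

**Absolute weighting.** By (6) and Lemma 4,

$$Y_h^k+G_h^k=\kappa_hx_h^k\le(\mathsf A_hY_{h+1})^k+\kappa_{h+1}\eta_h^k.$$

Since $\omega_h^k\le|e^{\beta(H-h)}-1|$, we have $\kappa_{h+1}\omega_h^k\le\Gamma$. So (7) follows once we check that $\kappa_{h+1}\varepsilon\sqrt H\le C\Gamma\sqrt\iota$. We assume from now on that $T\ge1/|\beta|$.

- If $|\beta|\ge e^{-H}$, then $1-e^{-|\beta|H}\ge He^{-H}/2\ge\alpha\sqrt H/2$. Hence $\kappa_{h+1}\alpha\sqrt H\le2\Gamma$, and we use $\varepsilon\le C\alpha\sqrt\iota$.
- If $|\beta|<e^{-H}$, then $\kappa_{h+1}\le e$, $\ \varepsilon\le\Gamma$ and $H\le\ln(1/|\beta|)\le\iota$.

**Relative weighting.** At $(s_h^k,a_h^k)$, put

$$\delta:=V_h^k-V_h^*,\qquad g:=V_h^*-Q_h^*,\qquad W:=P_he^{\beta V_{h+1}^*},\qquad X:=e^{-\beta Q_h^*}x_h^k=|e^{\beta(\delta+g)}-1|.$$

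Then $Y_h^k=\Lambda_{h-1}|e^{\beta\delta}-1|$ and $G_h^k=\Lambda_{h-1}|\beta|g$. For $0\le t\le\delta+g$ we have $e^{\beta t}\ge1-X$. Also, both $X$ and $|\beta|g$ are at most $e^{|\beta|H}x_h^k$, the latter by (6). Therefore

$$X-|e^{\beta\delta}-1|=|\beta|\int_\delta^{\delta+g}e^{\beta t}\,dt\ge|\beta|g(1-X)\ge|\beta|g-D(x_h^k)^2.$$

Lemma 4 and the identity $e^{\beta Q_h^*}=e^{\beta r_h}W$ bound $X$ from above. Hence

$$Y_h^k+G_h^k\le\frac{\Lambda_{h-1}}W\big((\mathsf A_hy_{h+1})^k+\eta_h^k\big)+\Gamma D(x_h^k)^2.$$

Every possible successor $s'$ satisfies $e^{\beta V_{h+1}^*(s')}\le\lambda_{h+1}W$. This gives both

$$\frac{\Lambda_{h-1}}W(\mathsf A_hy_{h+1})^k\le(\mathsf A_hY_{h+1})^k\qquad\text{and}\qquad\omega_h^k\le\lambda_{h+1}W.$$

The choice of $\alpha$ gives $\alpha\sqrt H\le\min\{1,e^{\beta H}\}\le W$, so $\varepsilon\sqrt H\le C\lambda_{h+1}W\sqrt\iota$. Since $\Lambda_{h-1}\lambda_{h+1}\le\Gamma$ and $1/W\le D$, we obtain (7).

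**Telescoping.** Sum (7) over $k$ and apply Lemma 2:

$$\sum_kY_h^k+\sum_kG_h^k\le q\sum_kY_{h+1}^k+\Gamma\sum_k\xi_h^k+\Gamma D.$$

Multiply by $q^{h-1}\in[1,e]$ and sum over $h$. The $Y$-terms cancel, except for the nonnegative term $\sum_kY_1^k$ on the left. Thus, on $\mathcal E$,

$$\sum_{h,k}G_h^k\le\Gamma\Big(e\sum_{h,k}\xi_h^k+D\Big).\tag{8}$$

## 5 MAIN RESULTS

Lemma 5 and Inequality (8) give the regret bound. (The remaining summation is in Appendix D.)

**Theorem 1** (Problem-dependent regret bound). *Let $\beta\ne0$ and $p\in(0,1)$. Assume (3) and $T\ge1/|\beta|$. With probability at least $1-p$, Algorithm 1 satisfies*

$$\operatorname{Regret}(T)\le\frac{\min\{e^{|\beta|H}-1,\ \Lambda_{H-1}\}}{|\beta|}\Big(C\iota\sqrt{HSAT}+DT^{1/4}\Big).$$

The theorem of Hu and Leung follows. (The proof is in Appendix E.)

**Corollary 1.1.** *Let $\iota=O(\ln(T/p)+|\beta|H)$ satisfy (3). Once $T$ exceeds a fixed polynomial in $S,A,e^H,e^{|\beta|H},1/|\beta|$ and $\ln(1/p)$, both bounds in (1) hold with probability at least $1-p$. The hidden factor is $O(\ln(T/p))$, and $\max\{SA,H\}$ may be replaced by $SA$. Moreover,*

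$$\max_{h\in[H]}\Lambda_{h-1}c^*_{v,h+1}=\Lambda_{H-1}.$$

The threshold on $T$ is uniform over MDPs. As in the original analysis, it is exponential in $H$, because the algorithm sets $N\ge e^{2H}$. A logarithm of $T$ could therefore conceal powers of $H$. The proof of Theorem 1 absorbs such a power only when $|\beta|<e^{-H}$. There the absorbed factor is $\sqrt H\le\sqrt{\ln(1/|\beta|)}$, which (1) already hides.

**Remark 1** (The printed threshold for $\beta<0$). If $\beta<0$ and $T\ge e^H$, Theorem 1 holds for any settling threshold $N\le D$, including the one printed by Hu and Leung. Apart from $N\le D$, the size of $N$ enters only through $\varepsilon$. Appendix C uses $\varepsilon$ only to bound $R-U^*$ at possible successors. For $\beta<0$, every such successor satisfies

$$R-U^*=e^{\beta V^*}-e^{\beta V^{\rm ref}}\le\varepsilon':=\min\{1-e^{\beta H},\ \lambda_{h+1}W\}.$$

So Lemma 4 holds with $\varepsilon'$ in place of $\varepsilon$. Since $H\le\iota$, we have $\kappa_{h+1}\varepsilon'\sqrt H\le(e^{|\beta|H}-1)\sqrt\iota$ and $\varepsilon'\sqrt H\le\lambda_{h+1}W\sqrt\iota$. These are the only two properties of $\varepsilon$ used in Section 4.

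## 6 CONCLUSIONS

We have proved the regret theorem of Hu and Leung (2023) for risk-seeking and risk-averse agents with one argument. Once optimism holds, an $\ell^2$ estimate controls the reference values and the nonlinearity, and a telescoping sum controls the gaps. The worst-case and problem-dependent bounds differ only in whether errors are measured in absolute or in relative terms. The problem-dependent bound depends on the rewards and kernels only through $\Lambda_{H-1}$.

## References

Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66:321–352.

Essakine, A. and Vernade, C. (2026). Tight sample complexity bounds for entropic best policy identification. arXiv:2605.13717.

Fei, Y. and Xu, R. (2022). Cascaded gaps: Towards logarithmic regret for risk-sensitive reinforcement learning. In *ICML*, PMLR 162:6392–6417.

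Fei, Y., Yang, Z., Chen, Y., and Wang, Z. (2021). Exponential Bellman equation and improved regret bounds for risk-sensitive reinforcement learning. In *NeurIPS* 34.

Fei, Y., Yang, Z., Chen, Y., Wang, Z., and Xie, Q. (2020). Risk-sensitive reinforcement learning: Near-optimal risk-sample tradeoff in regret. In *NeurIPS* 33.

Howard, R. A. and Matheson, J. E. (1972). Risk-sensitive Markov decision processes. *Management Science*, 18(7):356–369.

Howard, S. R., Ramdas, A., McAuliffe, J., and Sekhon, J. (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. *Annals of Statistics*, 49(2):1055–1080.

Hu, X. and Leung, H.-f. (2023). A tighter problem-dependent regret bound for risk-sensitive reinforcement learning. In *AISTATS*, PMLR 206:5411–5437.

Jin, C., Allen-Zhu, Z., Bubeck, S., and Jordan, M. I. (2018). Is Q-learning provably efficient? In *NeurIPS* 31.

Simchowitz, M. and Jamieson, K. (2019). Non-asymptotic gap-dependent regret bounds for tabular MDPs. In *NeurIPS* 32.

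Wintenberger, O. (2017). Optimal learning with Bernstein online aggregation. *Machine Learning*, 106:119–141.

Yang, K., Yang, L. F., and Du, S. S. (2021). Q-learning with logarithmic regret. In *AISTATS*. arXiv:2006.09118.

Zhang, H., Zheng, Z., and Xue, L. (2026). Q-learning with fine-grained gap-dependent regret. In *ICLR*. arXiv:2510.06647.

Zhang, Z., Zhou, Y., and Ji, X. (2020). Almost optimal model-free reinforcement learning via reference-advantage decomposition. In *NeurIPS* 33.

Zheng, Z., Zhang, H., and Xue, L. (2025). Gap-dependent bounds for Q-learning using reference-advantage decomposition. In *ICLR*. arXiv:2410.07574.

## A PROOF OF LEMMA 1

**Lemma 6.** *Let $X_1,\dots,X_n$ be adapted to a filtration $(\mathcal F_i)$ and take values in a fixed interval of length $B$. Let $\bar X$ and $\sigma$ be their empirical mean and standard deviation, and let $\bar\mu$ be the average of $\mu_i:=\mathbb E[X_i|\mathcal F_{i-1}]$. For $\iota\ge1$, with probability at least $1-4n^2e^{-\iota}$,*

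$$|\bar X-\bar\mu|\le\min\Big\{B\sqrt{\iota/n},\ \ 2\sigma\sqrt{\iota/n}+4B\iota/n\Big\}.$$

*Proof.* Rescale the interval to $[0,1]$. The Azuma–Hoeffding inequality states that $\mathbb P(|\bar X-\bar\mu|>t)\le2e^{-2nt^2}$. So the first bound fails with probability at most $2e^{-\iota}$.

For the second bound we use the elementary inequality $e^{w-w^2}\le1+w$ for $|w|\le1/2$ (Cesa-Bianchi et al., 2007, Lemma 1). For fixed $c\in[0,1]$ and $|t|\le1/2$, it gives

$$\mathbb E\big[e^{t(X_i-\mu_i)-t^2(X_i-c)^2}\,\big|\,\mathcal F_{i-1}\big]\le e^{-t(\mu_i-c)}\big(1+t(\mu_i-c)\big)\le1.$$

Apply Markov's inequality to the product over $i$, for each $t=\pm1/j$ with $j\in\{2,\dots,n+1\}$ and each $c\in\{1/n,2/n,\dots,1\}$. Outside an event of probability $2n^2e^{-\iota}$, all these choices satisfy

$$|\bar X-\bar\mu|\le\frac{\sigma^2+(\bar X-c)^2}j+\frac{j\iota}n.$$

Put $v=\sigma^2+n^{-2}$. Choose $c$ within $1/n$ of $\bar X$, and choose $j=\max\{2,\lceil\sqrt{nv/\iota}\rceil\}\le n+1$. The right side is then at most $2\sqrt{v\iota/n}+2\iota/n\le2\sigma\sqrt{\iota/n}+4\iota/n$. ∎

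*Proof of Lemma 1.* Consider the *clipped run*, in which Step 2 uses $\max\{\min_iz_i,\ PU^*\}$ in place of $\min_iz_i$. By (2), this run always has $Q_h\ge Q_h^*$. Hence each of the five functions $f$ takes values in a fixed interval of length $M$.

Fix a triple and index its visits in order. At a visit in episode $l$, the function $f^l$ is known before the transition, so $f^l(s_{h+1}^l)$ has conditional mean $Pf^l$. Each window is a deterministic block of visit numbers. Lemma 6 therefore applies, after padding the sequence with a constant for visits that never occur. There are at most $10HSAK$ choices of triple, window and function. By (3), the probability that (5) fails for one of them is at most $40HSAK^3e^{-\iota}\le p/2$.

Suppose that (5) always holds. Then

$$z_1\ge\check EPU\ge PU^*,\qquad z_2\ge\check EPU+(\hat EPR-\check EPR)\ge PU^*.$$

The bracket is nonnegative because $PR^l$ is nonincreasing in $l$ and the stage window is the final block of the global window. For $\beta<0$ we also have $z_3\ge\hat EPR\ge PU^*$ and $z_4\ge PU^*$. So the clipping never acts, and the clipped run coincides with the actual run on this event. ∎

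## B PROOFS OF LEMMAS 2 AND 3

*Proof of Lemma 2.* For all $j$ we have $1\le d_j\le q^j\le d_j+1$. Hence $d_{j+1}\le qd_j+2\le4d_j$. A visit in stage $j+1$ has $\check n=d_j$, and it satisfies

$$m_h^k\le n+d_{j+1}\le5n,\qquad n\le\sum_{i\le j}q^i\le(H+1)q^j\le4H\check n.$$

The average of $Y$ over stage $j$ is used at most $d_{j+1}\le qd_j+2$ times. It therefore contributes at most $q$ times the sum of $Y$ over that stage, plus $2B$. A completed stage has $2^{j/H}\le q^j\le K+1$, so each triple completes at most $H\iota$ stages. Sum over stages and over the $SA$ pairs. ∎

Summing over the visits to each pair, and using Cauchy–Schwarz for the last bound, we also have

$$\sum_k\frac1{m_h^k}\le SA\iota,\qquad\sum_k\frac1{(m_h^k)^{3/4}}\le4SAK^{1/4},\qquad\sum_k\frac1{\sqrt{m_h^k}}\le2\sqrt{SAK}.\tag{9}$$

*Proof of Lemma 3.* If $m_h^k\ge2$, then Step 2 and (2) show that each candidate $z_i$ of the last completed stage satisfies

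$$x_h^k\le e^{\beta r_h(s_h^k,a_h^k)}(z_i-PU^*).\tag{10}$$

Applying (5) to $R$ and to $R-U^*$ gives $\check EU^*-PU^*\le2M\sqrt{\iota/\check n}$. Also, $\check E(U-U^*)=(\mathsf A_hy_{h+1})^k$ and $e^{\beta r_h}\le M^{1/H}$. Taking $i=1$ and using $y\le x$, we get

$$x_h^k\le M^{1/H}\Big((\mathsf A_hx_{h+1})^k+CM\sqrt{H\iota/m_h^k}\Big).$$

This also holds when $m_h^k=1$, since $x_h^k\le M$.

Let $\|\cdot\|$ be the Euclidean norm on $\mathbb R^K$. Jensen's inequality and Lemma 2, applied to the squares, give $\|\mathsf A_hx_{h+1}\|^2\le q\|x_{h+1}\|^2+2M^2HSA\iota$. By the triangle inequality and (9),

$$\|x_h\|\le M^{1/H}\big(\sqrt q\,\|x_{h+1}\|+CM\iota\sqrt{HSA}\big).$$

Iterating from $x_{H+1}=0$ yields $\|x_h\|\le CHM^2\iota\sqrt{HSA}$, which is the first claim.

Now let $(h,s)$ be settled at episode $k$. Its reference value was set at its $N$th visit. By monotonicity, $(R_h^k-U_h^*)(s)\le y_h^l\le x_h^l$ in each of the first $N$ episodes $l$ that visit it. Hence

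$$(R_h^k-U_h^*)(s)^2\le\|x_h\|^2/N\le C\alpha^2\iota.$$

The bound $|e^{\beta H}-1|$ holds because both values lie in $u([0,H])$. At timestep $H+1$ the difference is zero. ∎

## C PROOF OF LEMMA 4

*Proof.* If $m_h^k=1$, the term $D$ covers $x_h^k\le M$. Otherwise we use (10) with $i=2$. With $\rho:=R-U^*$, we have the identity

$$z_2-PU^*=(\mathsf A_hy_{h+1})^k+\big[\hat E(R-PR)-\check E(\rho-P\rho)+b\big]+\big[\hat EPR-\check EPR\big].$$

By Lemmas 1 and 3, $0\le R-U\le\rho\le\varepsilon+MI$. The standard deviation is a seminorm, and it is bounded by the range and by the root mean square. So (4) gives

$$\hat\sigma(R)\le\omega_h^k+\varepsilon+M\sqrt{SN/n},\qquad\max\{\check\sigma(\rho),\check\sigma(U-R)\}\le\varepsilon+M\sqrt{SN/\check n}.$$

By (5), the definition of $b$ and $N\le D$, the first bracket is at most

$$C\omega_h^k\sqrt{\iota/n}+C\varepsilon\sqrt{\iota/\check n}+D\check n^{-3/4}.$$

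For $l<k$ we have $0\le R^l-R^k\le MI^l$, because settled references do not change. Hence the second bracket is at most $M\hat EPI$. Since $\hat\sigma(I)^2\le\hat EI\le SN/n$, Inequality (5) bounds this by $D/n$.

Substituting $n\ge m_h^k/5$ and $\check n\ge m_h^k/(20H)$ from Lemma 2 completes the proof. ∎

## D PROOF OF THEOREM 1

*Proof.* We work with the clipped run, which equals the actual run on $\mathcal E$. Choose the weighting with the smaller $\Gamma$. By (8), (9) and Lemma 3, on $\mathcal E$,

$$\sum_{h,k}G_h^k\le\Gamma\big(C\iota H\sqrt{SAK}+DK^{1/4}\big).\tag{11}$$

Apply Lemma 6 to $X_k:=\sum_hG_h^k$, with the filtration generated by the episodes. These variables lie in $[0,B]$ with $B\le\Gamma D$. By Lemma 5, their conditional means satisfy $\mu_k\ge|\beta|(V_1^*-V_1^{\pi^k})(s_1)$. Since $\sigma^2\le B\bar X$, we have $2\sigma\sqrt{\iota/K}\le\bar X+B\iota/K$. Thus, outside an event of probability $4K^2e^{-\iota}\le p/2$,

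$$|\beta|\operatorname{Regret}(T)\le\sum_k\mu_k\le2\sum_{h,k}G_h^k+5B\iota.$$

Combine this with (11) and $H\sqrt{SAK}=\sqrt{HSAT}$. ∎

## E PROOF OF COROLLARY 1.1

*Proof.* The quantity $D$ depends on $T$ only through a fixed power of $\iota$. Beyond a threshold of the stated form, we therefore have $D\le T^{1/4}$ and $\iota=O(\ln(T/p))$. Theorem 1 then gives

$$\operatorname{Regret}(T)=O\Big(\frac{\min\{e^{|\beta|H}-1,\Lambda_{H-1}\}}{|\beta|}\sqrt{HSAT}\,\ln\frac Tp\Big).$$

It remains to identify the maximum in (1). Its term for $h=H$ equals $\Lambda_{H-1}$. For $h<H$ and $s'\sim P_h(\cdot|s,a)$, the ratio $L=e^{\beta V_{h+1}^*(s')}/[P_he^{\beta V_{h+1}^*}](s,a)$ lies in $[0,\lambda_{h+1}]$. Its standard deviation is thus at most $\lambda_{h+1}$. Hence $c^*_{v,h+1}\le\lambda_{h+1}$, and $\Lambda_{h-1}c^*_{v,h+1}\le\Lambda_h\le\Lambda_{H-1}$. ∎
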